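\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\bbE}{\mathbb E}
\newcommand{\bbR}{\mathbb R}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal scaling of MCMC algorithms:\\ a proof without the Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Dobson, Sanz-Serna and Zygalakis on the limiting acceptance rate of MCMC algorithms built from reversible, volume preserving integrators. The target is a product of differently scaled copies of a multivariate distribution. Earlier proofs expand the mean and the variance of the energy error and then apply the Central Limit Theorem for triangular arrays. We use instead an exact formula, valid in every dimension, that writes the acceptance rate as a Cauchy average of a product of numbers in \([-1,1]\). The limit follows by dominated convergence. Second moments suffice where the original statement asks for third moments, and the argument carries over to general Metropolis--Hastings proposals.
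\end{abstract}

\section{Introduction}

This paper gives a short proof of a general scaling theorem for Metropolised sampling algorithms. The aim of such algorithms is to sample from a density proportional to \(\exp(-V(q))\), \(q\in\bbR^m\). Familiar examples are Random Walk Metropolis (RWM) and MALA, which respectively propose
\begin{equation*}
q^\star=q+hp,\qquad\qquad q^\star=q-\frac{h^2}{2}\nabla V(q)+hp,\qquad\qquad p\sim N(0,I_m).
\end{equation*}

When the target has \(d\) independent components, \(h\) must decrease with \(d\) if proposals are to be accepted. For identically distributed components, the acceptance rate has a nontrivial limit when \(h^2\) is proportional to \(d^{-1}\) for RWM \cite{RGG97} and to \(d^{-1/3}\) for MALA \cite{RR98}. Components with different scales were treated in \cite{BRS09} and Hamiltonian Monte Carlo in \cite{BPRSS13,BS18}. Dobson, Sanz-Serna and Zygalakis \cite[Theorem~3.1]{DSZ26} found the limit for all proposals given by one step of an equivariant, reversible, volume preserving integrator, with multivariate components of different scales. Their theorem has since been applied to implicit proposals in \cite{DHKRSZ26}.

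The proof in \cite{DSZ26} follows the same plan as those in \cite{BPRSS13} and in the general Metropolis--Hastings theory of Vogrinc and Kendall \cite[Section~3]{VK21} (see also \cite{VLZ23}). One first shows that the energy error of a component has a mean asymptotic to half its variance. One then sums the means and the variances, verifies a Lindeberg condition and invokes the Central Limit Theorem for triangular arrays. Finally one integrates \(\min(1,e^{-u})\) against the limiting normal law.

The proof below needs no estimate of the mean, no Lindeberg condition and no theorem on convergence in distribution. Its starting point is the characteristic function of the Cauchy distribution \cite[Section~XV.2]{Feller},
\begin{equation*}
\int_\bbR e^{itv}\,\frac{dt}{\pi(1+t^2)}=e^{-|v|},\qquad v\in\bbR,
\end{equation*}
which shows that the Metropolis function is an average of exponentials:
\begin{equation}\label{eq:cauchy}
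\min(1,e^{-u})=e^{-u/2}e^{-|u|/2}=\int_\bbR e^{-(1-it)u/2}\,\frac{dt}{\pi(1+t^2)}.
\end{equation}
When \(u\) is a sum of independent energy errors, the expectation of each exponential factorises. By reversibility and volume preservation, each factor is the expectation of a \emph{bounded, even} function of one energy error, and its expansion is then immediate. Besides \eqref{eq:cauchy}, we use only changes of variables, Fubini's theorem, dominated convergence and the Gaussian integral.

The ingredients have precedents. The symmetry \eqref{eq:symmetry} below is well known; see \cite{BPRSS13,BS18} and \cite[Proposition~3 and Remark~4]{VK21}, where the role of the weight \(e^{-u/2}\) is also recorded. Formula \eqref{eq:cauchy} is the spectral representation of the intersection kernel \cite{VZ12}. Weighting by \(e^{-u/2}\) before taking Fourier transforms is a device used for symmetric log-likelihood ratios in coding theory \cite[Chapter~4]{RU08}. Our factors are Hellinger transforms at a complex argument, and the use of such transforms for product measures is classical \cite{LeCam86}. In the MCMC literature, the closest computation we know is that of Kennedy and Pendleton \cite[Section~5]{KP01}, who, for Gaussian targets, write the density of the energy error as a Fourier integral and expand it by Laplace's method. The contribution here is to combine these ideas into the formula \eqref{eq:exact} and to deduce the general theorem from it.

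Section~\ref{sec:prelim} describes the algorithms and states the only lemma we need. Section~\ref{sec:main} derives the scaling theorem from that lemma, and Section~\ref{sec:MH} treats proposals that do not come from an integrator. The proof of the lemma and the evaluation of one integral are in Section~\ref{sec:proofs}. Section~\ref{sec:outlook} illustrates the exact formula in finite dimension. The complete proof of the main theorem consists of Sections~\ref{sec:scaling}, \ref{sec:general} and~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{MCMC algorithms}

The setting and notation are those of \cite{DSZ26}. Let
\begin{equation*}
H(q,p)=\frac12\|p\|^2+V(q),\qquad (q,p)\in\bbR^m\times\bbR^m,
\end{equation*}
and let \(\Pi\) be the probability distribution with density proportional to \(\exp(-H)\). An integrator is a family of differentiable maps \((q,p)\mapsto(q^\star,p^\star)=\psi_h(q,p)\) of \(\bbR^m\times\bbR^m\) into itself, indexed by the steplength \(h>0\). It is called
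\begin{itemize}
\item \emph{volume preserving} if \(|\det\psi_h'(q,p)|=1\) everywhere;
\item \emph{reversible} if \(\psi_h(q,p)=(q^\star,p^\star)\) is equivalent to \(\psi_h(q^\star,-p^\star)=(q,-p)\).
\end{itemize}
From the state \(q\), the algorithm draws \(p\sim N(0,I_m)\), proposes \(q^\star\) and accepts with probability \(\min(1,e^{-\Delta})\), where
\begin{equation*}
\Delta=\Delta(q,p,h)=H(q^\star,p^\star)-H(q,p)
\end{equation*}
is the \emph{energy error}. The map \(\psi_h(q,p)=(q+hp,p)\) gives RWM and the St\"ormer--Verlet integrator gives MALA.

\subsection{Properties of the energy error}

Expectations in this subsection refer to \((q,p)\sim\Pi\). We use two conditions.

\medskip
\emph{Condition 1.} For some \(\nu>0\) and some real function \(\alpha\), we have \(\Delta(q,p,h)/h^\nu\to\alpha(q,p)\) at each \((q,p)\) as \(h\to0\).

\medskip
\emph{Condition 2.} For some \(\Pi\)-integrable function \(D\), we have \(\Delta(q,p,h)^2/h^{2\nu}\le D(q,p)\) whenever \(0<h\le1\).

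\medskip
Condition 1 is the same as in \cite{DSZ26}. Condition 2 has the form used in \cite{BPRSS13}. It is implied by Condition 2 of \cite{DSZ26}, which asks for an integrable bound on \(|\Delta|^3/h^{3\nu}\), because \(x^2\le1+|x|^3\). Under the two conditions,
\begin{equation*}
\Sigma=\bbE\big(\alpha(q,p)^2\big)\le\bbE(D)<\infty .
\end{equation*}

Instead of the mean and variance of \(\Delta\), we study
\begin{equation*}
\varphi(t,h)=\bbE\left(\frac{\cos(t\Delta/2)}{\cosh(\Delta/2)}\right)\in[-1,1],\qquad t\in\bbR .
\end{equation*}

\begin{lemma}\label{lem:key}
Fix \(t\in\bbR\).
\begin{enumerate}
\item[(i)] For a volume preserving, reversible integrator, \(e^{-\Delta/2}\) is integrable and
\begin{equation*}
\bbE\big(e^{-(1-it)\Delta/2}\big)=\varphi(t,h).
\end{equation*}
\item[(ii)] Under Conditions 1 and 2,
\begin{equation*}
\varphi(t,h)=1-\frac{1+t^2}{8}\,\Sigma\,h^{2\nu}+o(h^{2\nu}),\qquad h\to0 .
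\end{equation*}
\end{enumerate}
\end{lemma}

Each part takes a few lines; see Section~\ref{sec:proofs}. Two features of the integrand in \(\varphi\) account for this.
\begin{itemize}
\item It is \emph{even} in \(\Delta\), so its Taylor expansion has no linear term. The mean of \(\Delta\), which is \(O(h^{2\nu})\) only because of cancellation, never appears.
\item It is \emph{bounded}. Proofs of the relation between mean and variance must control remainders containing the unbounded factor \(e^{-\Delta}\), and this is the step for which \cite{DSZ26} introduces third moments.
\end{itemize}

\subsection{Scaling the potential}\label{sec:scaling}

For \(\lambda>0\), the potential \(V(q/\lambda)\) has Hamiltonian \(H^\lambda(q,p)=H(q/\lambda,p)\). Write \(\psi_h^\lambda\) for the integrator applied to this potential. The integrator is \emph{equivariant} if
\begin{equation*}
(q^\star,p^\star)=\psi_h^\lambda(q,p)\quad\Longleftrightarrow\quad(q^\star/\lambda,p^\star)=\psi_{h/\lambda}(q/\lambda,p).
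\end{equation*}
The energy error of \(\psi_h^\lambda\) is then
\begin{equation*}
H^\lambda(q^\star,p^\star)-H^\lambda(q,p)=\Delta(q/\lambda,p,h/\lambda).
\end{equation*}
If \((q,p)\) has density proportional to \(\exp(-H^\lambda)\), then \((q/\lambda,p)\sim\Pi\). At stationarity, therefore, the only effect of the scaling on the law of the energy error is to replace \(h\) by \(h/\lambda\).

\section{Optimal scaling using an exact formula}\label{sec:main}

Given \(\lambda_1,\lambda_2,\ldots>0\), consider the target on \(\bbR^{dm}\) with density proportional to
\begin{equation*}
\prod_{j=1}^d\exp(-V(q_j/\lambda_j)).
\end{equation*}
Its Hamiltonian is \(\mathcal H=\sum_{j=1}^dH^{\lambda_j}(q_j,p_j)\). With steplength \(h_d\), the integrator moves the \(j\)-th pair \((q_j,p_j)\) by \(\psi_{h_d}^{\lambda_j}\). The whole proposal is accepted with probability
\begin{equation*}
a_d=\min(1,e^{-\Delta_d}),\qquad \Delta_d=\sum_{j=1}^d\big(H^{\lambda_j}(q_j^\star,p_j^\star)-H^{\lambda_j}(q_j,p_j)\big).
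\end{equation*}
Expectations of these quantities refer to the density proportional to \(\exp(-\mathcal H)\).

\subsection{The scaling theorem}\label{sec:general}

The following is Theorem~3.1 of \cite{DSZ26}, with the weaker form of Condition 2.

\begin{theorem}\label{th:main}
Let the integrator be equivariant, volume preserving and reversible, and let Conditions 1 and 2 hold for \(V\). Suppose that, for some \(\gamma>0\) and \(0<K<\infty\),
\begin{equation}\label{eq:lambda}
\lim_{d\to\infty}d^{-\gamma}\sum_{j=1}^d\lambda_j^{-2\nu}=K,\qquad\qquad
\lim_{d\to\infty}d^{-\gamma}\max_{1\le j\le d}\lambda_j^{-2\nu}=0 .
\end{equation}
If \(h_d=\ell/d^{\gamma/(2\nu)}\) with \(\ell>0\), then
\begin{equation*}
\lim_{d\to\infty}\bbE(a_d)=A:=2\Phi\left(-\frac{\ell^\nu\sqrt{K\Sigma}}{2}\right),
\end{equation*}
where \(\Phi\) is the standard normal distribution function.
\end{theorem}

\begin{proof}
Put \(h_{d,j}=h_d/\lambda_j\) and \(s=\ell^\nu\sqrt{K\Sigma}/2\). The hypotheses \eqref{eq:lambda} say that
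\begin{equation}\label{eq:steps}
\sum_{j=1}^dh_{d,j}^{2\nu}\to\ell^{2\nu}K,\qquad\qquad\max_{1\le j\le d}h_{d,j}\to0 .
\end{equation}

The terms of \(\Delta_d\) are independent and, by Section~\ref{sec:scaling}, the \(j\)-th is distributed as \(\Delta(q,p,h_{d,j})\) with \((q,p)\sim\Pi\). Set \(u=\Delta_d\) in \eqref{eq:cauchy} and take expectations. Lemma~\ref{lem:key}(i) gives
\begin{equation}\label{eq:exact}
\bbE(a_d)=\int_\bbR\ \prod_{j=1}^d\varphi(t,h_{d,j})\ \frac{dt}{\pi(1+t^2)} .
\end{equation}
Fubini's theorem applies because the exponential has modulus \(e^{-\Delta_d/2}\), whose expectation is \(\prod_j\varphi(0,h_{d,j})\le1\).

Fix \(t\). By Lemma~\ref{lem:key}(ii), for small \(h\) the number \(\varphi(t,h)\) is positive and
\begin{equation*}
\log\varphi(t,h)=-\frac{1+t^2}{8}\,\Sigma\,h^{2\nu}+\epsilon(h)h^{2\nu},\qquad\lim_{h\to0}\epsilon(h)=0 .
\end{equation*}
For large \(d\), sum this over \(h=h_{d,1},\dots,h_{d,d}\). The total error is at most \(\max_j|\epsilon(h_{d,j})|\sum_jh_{d,j}^{2\nu}\), which tends to zero by \eqref{eq:steps}. Hence the product in \eqref{eq:exact} converges to \(e^{-(1+t^2)s^2/2}\).

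That product lies in \([-1,1]\) for all \(t\) and \(d\), so dominated convergence gives
\begin{equation}\label{eq:craig}
\lim_{d\to\infty}\bbE(a_d)=\int_\bbR e^{-(1+t^2)s^2/2}\,\frac{dt}{\pi(1+t^2)}=2\Phi(-s).
\end{equation}
The last equality is a form of Craig's formula \cite{Craig91} and is checked in Section~\ref{sec:proofs}.
\end{proof}

The case \(\Sigma=0\) is included, since we never divide by a variance.

\begin{remark}
The second limit in \eqref{eq:lambda} follows from the first and could be left out of the statement. Write \(w_j=\lambda_j^{-2\nu}\). Subtracting consecutive partial sums in the first limit shows that \(w_j/j^\gamma\to0\). For every \(J\),
\begin{equation*}
d^{-\gamma}\max_{j\le d}w_j\le d^{-\gamma}\max_{j\le J}w_j+\sup_{j>J}w_j/j^\gamma ,
\end{equation*}
and we let first \(d\) and then \(J\) tend to infinity.
\end{remark}

\subsection{Squared jumping distance}

In \cite{DSZ26} the distributional limit of \(\Delta_d\) is used a second time, to study
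\begin{equation*}
\mathcal{SJD}_d=\frac1d\sum_{j=1}^d\bbE\big(\|q_j^\star-q_j\|^2a_d\big).
\end{equation*}
The convergence of \(\bbE(a_d)\) is enough for this purpose too. Assume in addition that, for \((q,p)\sim\Pi\),
\begin{equation*}
r(h)=\bbE\,\Big|\,h^{-2}\|q^\star-q\|^2-\|p\|^2\Big|\to0,\qquad h\to0 .
\end{equation*}
This is Condition 3 of \cite{DSZ26} with an absolute value, which we insert because the difference will be multiplied by \(a_d\). The average \(d^{-1}\sum_j\|p_j\|^2\) has mean \(m\) and variance \(2m/d\). Since \(0\le a_d\le1\), equivariance gives
\begin{equation*}
\big|h_d^{-2}\,\mathcal{SJD}_d-m\,\bbE(a_d)\big|\le\max_{j\le d}r(h_{d,j})+\sqrt{2m/d}\to0 .
\end{equation*}
Thus \(d^{\gamma/\nu}\mathcal{SJD}_d\to m\ell^2A\), as in \cite[Theorem~3.2]{DSZ26}. Maximising this limit over \(\ell\) leads to the optimal acceptance rates tabulated there, such as \(0.234\) for \(\nu=1\) and \(0.574\) for \(\nu=3\).

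\section{General Metropolis--Hastings algorithms}\label{sec:MH}

The same argument gives the known limit for proposals that are not defined by an integrator; compare \cite[Theorem~8]{VK21} and \cite[Section~4]{DSZ26}. Let \(k_h(q,q^\star)>0\) be a proposal density, and let \((q,q^\star)\) have density proportional to \(\exp(-H_h)\), where
\begin{equation*}
H_h(q,q^\star)=V(q)-\log k_h(q,q^\star).
\end{equation*}
The acceptance probability is \(\min(1,e^{-\Delta})\) with \(\Delta=H_h(q^\star,q)-H_h(q,q^\star)\).

\begin{theorem}\label{th:MH}
Suppose that, for some \(\nu>0\) and \(\Sigma<\infty\), we have \(\bbE(\Delta^2)/h^{2\nu}\to\Sigma\) and \(\bbE(|\Delta|^3)/h^{2\nu}\to0\) as \(h\to0\). Apply the proposal independently to each of \(d\) independent copies of the target, with \(h_d=\ell/d^{1/(2\nu)}\), and accept or reject jointly. Then the stationary acceptance rate converges to \(2\Phi(-\ell^\nu\sqrt\Sigma/2)\).
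\end{theorem}

Only the proof of Lemma~\ref{lem:key} has to be adapted, and this is done in the next section.

\section{Remaining proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:key}(i)]
Let \(T(q,p)=(q^\star,-p^\star)\). By reversibility \(T\) is its own inverse, and by volume preservation it preserves Lebesgue measure. As \(H\) is even in \(p\), we have \(\Delta=H\circ T-H\) and hence \(\Delta\circ T=-\Delta\). For bounded measurable \(F\), the change of variables \(T\) gives
\begin{equation*}
\int F(-\Delta)\,e^{-H}\,dq\,dp=\int F(\Delta)\,e^{-H\circ T}\,dq\,dp=\int F(\Delta)\,e^{-\Delta}e^{-H}\,dq\,dp ,
\end{equation*}
and the integrals converge absolutely because the first one does. After normalising and adding \(\bbE(F(\Delta))\) to both sides,
\begin{equation}\label{eq:symmetry}
\bbE\big((1+e^{-\Delta})F(\Delta)\big)=\bbE\big(F(\Delta)+F(-\Delta)\big).
\end{equation}
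Now take \(F(u)=e^{itu/2}/(2\cosh(u/2))\), for which
\begin{equation*}
(1+e^{-u})F(u)=e^{-(1-it)u/2},\qquad\qquad F(u)+F(-u)=\frac{\cos(tu/2)}{\cosh(u/2)} .\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}(ii)]
Define \(g\) by
\begin{equation*}
\frac{\cos(tu/2)}{\cosh(u/2)}=1-u^2g(u),\qquad\qquad g(0)=\frac{1+t^2}{8}.
\end{equation*}
Taylor expansion gives \(g(u)=g(0)+O(u^2)\) near \(0\), and \(|g(u)|\le2/u^2\) for \(u\ne0\). Thus \(g\) is continuous and bounded. By Conditions 1 and 2 and dominated convergence, with dominating function \(D\sup|g|\),
\begin{equation*}
\frac{1-\varphi(t,h)}{h^{2\nu}}=\bbE\left(\frac{\Delta^2}{h^{2\nu}}\,g(\Delta)\right)\longrightarrow\bbE(\alpha^2)\,g(0)=\frac{1+t^2}{8}\,\Sigma .\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of the last equality in \eqref{eq:craig}]
For \(s\ge0\), we may exchange the integrals below because the integrand is nonnegative:
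\begin{equation*}
\int_\bbR\frac{e^{-(1+t^2)s^2/2}}{\pi(1+t^2)}\,dt
=\frac1\pi\int_\bbR\int_s^\infty y\,e^{-(1+t^2)y^2/2}\,dy\,dt
=\sqrt{\frac2\pi}\int_s^\infty e^{-y^2/2}\,dy=2\Phi(-s).\qedhere
\end{equation*}
\end{proof}

Theorem~\ref{th:main} is now fully proved.

\begin{proof}[Proof of Theorem~\ref{th:MH}]
The proof of Lemma~\ref{lem:key}(i) applies with \(H_h\) in place of \(H\) and \(T(q,q^\star)=(q^\star,q)\). For part (ii), the properties of \(g\) found above imply \(|g(u)-g(0)|\le C|u|\) on \(\bbR\), with \(C\) depending only on \(t\). Therefore
\begin{equation*}
\big|1-\varphi(t,h)-g(0)\,\bbE(\Delta^2)\big|\le C\,\bbE(|\Delta|^3)=o(h^{2\nu}).
\end{equation*}
Both conclusions of the lemma hold, and the proof of Theorem~\ref{th:main} applies with \(h_{d,j}=h_d\) and \(K=1\).
\end{proof}

\begin{remark}
The normal limit of \(\Delta_d\), obtained along the way in \cite{DSZ26}, can also be recovered. The choice \(F(u)=e^{itu}/(1+e^{-u})\) in \eqref{eq:symmetry} gives \(\bbE(e^{it\Delta})=\bbE(G(\Delta))\), where
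\begin{equation*}
G(u)=\cos(tu)+i\sin(tu)\tanh(u/2)=1+\tfrac12(it-t^2)u^2+O(u^4)
\end{equation*}
is again bounded and even. Expanding as in Lemma~\ref{lem:key}(ii) and summing principal logarithms, we find \(\bbE(e^{it\Delta_d})\to\exp((it-t^2)\sigma^2/2)\) with \(\sigma^2=\ell^{2\nu}K\Sigma\). By L\'evy's continuity theorem, \(\Delta_d\) converges in distribution to \(N(\sigma^2/2,\sigma^2)\).
\end{remark}

\section{Outlook: acceptance rates in finite dimension}\label{sec:outlook}

Formula \eqref{eq:exact} does not depend on Conditions 1 and 2 or on \eqref{eq:lambda}. It holds for any dimension, steplength and scales, so it may also be used to study how quickly the limit is approached. We close with an example in which the factors are explicit.

Let \(m=1\) and \(V(q)=q^2/2\), and suppose that \(\psi_h\) is linear, as it is for RWM and MALA. If \(M\) is its matrix, then \(M^TM\) has eigenvalues \(\rho\) and \(1/\rho\) for some \(\rho>0\). Hence \(\Delta\) is distributed as
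\begin{equation*}
\tfrac12(\rho-1)\xi_1^2+\tfrac12(\rho^{-1}-1)\xi_2^2 ,
\end{equation*}
with \(\xi_1,\xi_2\) independent standard normal variables, and has mean \(\mu(h)=(\rho+\rho^{-1}-2)/2\). With \(z=(1-it)/2\), a Gaussian integral gives
\begin{equation*}
\varphi(t,h)=\Big[\big(1+z(\rho-1)\big)\big(1+z(\rho^{-1}-1)\big)\Big]^{-1/2}
=\Big(1+\tfrac12(1+t^2)\mu(h)\Big)^{-1/2}.
\end{equation*}
After the substitution \(t=\tan\theta\), formula \eqref{eq:exact} becomes
\begin{equation*}
\bbE(a_d)=\frac2\pi\int_0^{\pi/2}\ \prod_{j=1}^d\left(1+\frac{\mu(h_d/\lambda_j)}{2\cos^2\theta}\right)^{-1/2}d\theta .
\end{equation*}
For \(d=1\) and \(\mu=\mu(h_1/\lambda_1)>0\), the right-hand side equals \((2/\pi)\arctan\sqrt{2/\mu}\). This agrees with the formula that Calvo, Sanz-Alonso and Sanz-Serna \cite{CSS21} obtained by a different, geometric argument.

\end{document}
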